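# Recovering Loops via Reeb Graphs: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reeb graph of a distance function gives a one-dimensional skeleton of a data set, and one would like to know that this skeleton has the right loops. Ge, Safa, Belkin and Wang showed that it does if the complex built on the data admits a homotopy equivalence to a metric graph that changes distances by at most $\varepsilon<l/4$, where $l$ is the length of the shortest arc. We give a short proof of their theorem, with the same hypotheses and the same constant. One formula deforms the given equivalence into a map that takes finitely many values on each level set. Such a map factors through the Reeb graph, so no loop is lost. A known covering argument, which we include, shows that no loop is gained. The proof uses only textbook facts about the fundamental group, and it yields an explicit map from the skeleton to the hidden graph.

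## 1 Introduction

Many data sets are concentrated around a hidden graph $G$. Ge, Safa, Belkin and Wang [9] proposed to recover this graph by building a simplicial complex $K$ on the data and taking the Reeb graph $R$ of the geodesic distance to a base point. Their guarantee [9, Theorem 3.1] assumes a homotopy equivalence $h:K\to G$ that changes distances by at most $\varepsilon$. It states that the loops of $R$ correspond one-to-one to those of $G$, provided that every arc of $G$ is longer than $4\varepsilon$. In this paper, we give an elementary proof of this guarantee.

**Motivation.** The complex $K$ maps both to $R$ and to $G$, but no map between $R$ and $G$ is given. One can compare them indirectly, by first determining which homology classes a Reeb quotient destroys in general. This is more than the problem requires. It is enough to make $h$ constant on the components of level sets, and the long arcs of $G$ leave room to do so by hand.

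**New work.** At each point $x\in K$, the distance to the base point differs by a small error from the corresponding distance in $G$. We add this error to the position of $h(x)$ along its arc, and then round toward the ends of the arc. The result is either a node, or a point determined by the arc and the level of $x$. Our contributions are the following.

(1) We prove the theorem of [9] from this construction (Theorem 3.1). The whole proof consists of Lemma 2.1 and Section 3.1. It gives an isomorphism of fundamental groups, induced by an explicit map $R\to G$.

(2) The theorem is followed in [9] by two informal remarks, and we prove a precise version of each in Section 3.2. Under the same hypotheses, the ranges of corresponding loops agree up to $3\varepsilon/2$. Without the bound on $\varepsilon$, a loop survives in $R$ if it is not a rational combination of loops of height at most $2\varepsilon$.

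**Related work.** The proof in [9] is deferred to a full version, which we have not seen, and is described there as resting on the work of Dey and Wang [8]. For suitably tame functions, Dey and Wang identify $H_1(R)$ with the *vertical homology* of $K$, the quotient of $H_1(K)$ by the classes carried by level sets. The shortest route we know from earlier work is to check that no nonzero class is carried by a level set, and then to invoke this identification. The difficulty then lies in the cited result, which must show that nothing else is destroyed. Formula (2) below replaces that result and needs only continuity of the function.

Dey, Mémoli and Wang [7] study the surviving classes through nerves of covers. Reeb graphs can also be compared by the functional distortion distance [1] or the interleaving distance [2, 6]. Chazal and Sun [5] bound the Gromov–Hausdorff error of the Reeb graph of a distance function. With Huang [4], they also recover the homotopy type from a coarsened Reeb graph, under different hypotheses and with larger constants. Our proof needs no vertical homology, nerves, persistence or stability theorem.

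Several of our ingredients are known. Lemma 2.1 and its proof are due to Calcut, Gompf and McCarthy [3], and were applied to Reeb graphs by Gelbukh [10]. The observation in Step 1 is essentially [5, Lemma 3.7]. Recording a point of $G$ together with an error in $[-\varepsilon,\varepsilon]$ is the thickening used by de Silva, Munch and Patel [6]. Stretching a collar over an arc and collapsing the rest is a Pontryagin–Thom construction; see [12] for its use with Reeb graphs. What we add is the deformation of $h$ in Step 2.

## 2 Reeb Graphs

Throughout, $K$ is a finite connected simplicial complex with geodesic distance $d_K$. The hidden graph $G$ is a finite connected metric graph with geodesic distance $d_G$, whose shortest arc has length $l$. Self-loops and parallel arcs are allowed.

Let $f:K\to\mathbb R$ be continuous. A *contour* is a connected component of a level set of $f$. The *Reeb graph* $R$ is the quotient of $K$ in which each contour becomes a point, and $\Phi:K\to R$ denotes the quotient map. Since contours are connected, the definition of the quotient topology gives the following.

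> $(*)$ A continuous map on $K$ that sends each contour into a discrete set is constant on contours. It therefore equals $\psi\circ\Phi$ for a continuous map $\psi$ on $R$.

As in [9], we take $R$ to be a graph. (The remark after Theorem 3.1 counts its loops without this convention.) Also as in [9], loops are counted by independence, so a one-to-one correspondence of loops means an isomorphism of the cycle spaces $H_1$.

**No loop is gained.** One half of the correspondence holds for any function.

**Lemma 2.1 ([3])** *The homomorphism $\Phi_*:\pi_1(K)\to\pi_1(R)$ is onto.*

*Proof.* Let $p:R'\to R$ be the connected based covering with $p_*\pi_1(R')=\Phi_*\pi_1(K)$. By the lifting criterion, $\Phi=p\circ\Phi'$ for a based map $\Phi':K\to R'$ (see [11, Propositions 1.36 and 1.33]). The map $\Phi'$ sends each contour into a fiber of $p$, which is discrete. So $\Phi'=\sigma\circ\Phi$ for a continuous $\sigma$, by $(*)$. As $\Phi$ is onto, $p\circ\sigma$ is the identity of $R$. Hence $p_*$ is onto, and so is $\Phi_*$. ∎

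## 3 Method

### 3.1 Basic construction

Let $h:K\to G$ be a continuous map with
$$|d_K(x,y)-d_G(h(x),h(y))|\le\varepsilon\qquad\text{for all }x,y\in K,\tag{1}$$
and suppose that $\varepsilon<l/4$. Fix any base point $\mathbf b\in K$, and set
$$f=d_K(\mathbf b,\cdot),\qquad g=d_G(h(\mathbf b),\cdot),\qquad \eta=f-g\circ h .$$
The error $\eta$ is continuous, and $|\eta|\le\varepsilon$ by (1).

**Step 1: Choose a coordinate on each arc.** We claim that each arc has a unit-speed parametrization $e:[\alpha,\beta]\to G$ and a subinterval $[a,a+l/2]\subseteq[\alpha,\beta]$ on which
$$g(e(t))=t .$$

Let $L\ge l$ be the length of the arc, and let $m$ be a point of the arc nearest to $h(\mathbf b)$. Thus $m$ is an endpoint or is $h(\mathbf b)$ itself. In at least one direction, we can walk from $m$ along the arc for distance $L/2$. Let $y$ be the point reached after distance $s\in(0,L/2]$. A shortest path from $h(\mathbf b)$ to $y$ travels at least $g(m)$ before it touches the arc. It then covers either our walk or all the rest of the arc. Hence
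$$g(y)\ge g(m)+\min(s,L-s)=g(m)+s,$$
and the triangle inequality gives equality. The claim follows by putting $a=g(m)$ and parametrizing in the direction of the walk, with $e(a)=m$.

**Step 2: Add the error and round.** Since $\varepsilon<l/4$, we have $a+\varepsilon<a+l/2-\varepsilon$. For each arc, let $\rho_e:\mathbb R\to[\alpha,\beta]$ equal $\alpha$ up to $a+\varepsilon$, equal $\beta$ from $a+l/2-\varepsilon$ on, and be linear in between. Define
$$\hat h(x)=e\big(\rho_e(t+\eta(x))\big)\qquad\text{when }h(x)=e(t).\tag{2}$$

*The map $\hat h$ is well defined, continuous and homotopic to $h$.* For $|r|\le\varepsilon$ and $0\le\lambda\le1$, the rule
$$e(t)\longmapsto e\big((1-\lambda)t+\lambda\rho_e(t+r)\big)$$
fixes both ends of the arc. These rules therefore glue to a continuous map $G\times[-\varepsilon,\varepsilon]\times[0,1]\to G$. Evaluating it at $(h(x),\eta(x),\lambda)$ gives a homotopy from $h$ to $\hat h$.

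*The map $\hat h$ takes finitely many values on each level set of $f$.* For $t\in[a,a+l/2]$, Step 1 gives $t+\eta(x)=f(x)$. Together with $|\eta|\le\varepsilon$, this turns (2) into
$$\hat h(x)=\begin{cases}e(\alpha)&\text{if }t\le a,\\ e\big(\rho_e(f(x))\big)&\text{if }a\le t\le a+l/2,\\ e(\beta)&\text{if }t\ge a+l/2.\end{cases}$$
Once $f(x)$ is fixed, there are at most three possible values for each arc.

**Theoretical guarantees.** Intuitively, $\hat h$ sees the same loops as $h$, but it cannot tell apart two points of one contour. So collapsing the contours destroys no loop that $h$ sees. This gives the theorem of [9].

**Theorem 3.1** *Let $h:K\to G$ be a homotopy equivalence satisfying (1) with $\varepsilon<l/4$. Let $R$ be the Reeb graph of $f=d_K(\mathbf b,\cdot)$, for any $\mathbf b\in K$. Then there is a continuous map $\psi:R\to G$, with $\psi\circ\Phi$ homotopic to $h$, that induces isomorphisms*
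$$\pi_1(R)\cong\pi_1(G)\qquad\text{and}\qquad H_1(R)\cong H_1(G).$$
*In particular, the loops of $R$ correspond one-to-one to the loops of $G$.*

*Proof.* By Step 2 and $(*)$, we have $\hat h=\psi\circ\Phi$ for a continuous $\psi:R\to G$. Since $\hat h$ is homotopic to $h$, the composition $\psi_*\Phi_*$ is an isomorphism of fundamental groups. Thus $\Phi_*$ is injective, and it is onto by Lemma 2.1. Hence $\Phi_*$ and $\psi_*$ are both isomorphisms. Abelianizing gives the statement for $H_1$. ∎

On $H_1$, the correspondence is $\psi_*=h_*\Phi_*^{-1}$, so it does not depend on the choices made above. Tensoring gives it for any coefficients, including $\mathbb Z_2$.

*Remark.* The proof uses only that $f$ is continuous and that $|f-g\circ h|\le\varepsilon<l/4$. For such an $f$, we can count loops even if $R$ is not known to be a graph. We use the group $[X,S^1]$ of homotopy classes of maps from $X$ to $S^1=\mathbb R/\mathbb Z$, whose rank for a finite graph is the number of independent loops. The map $\Phi^*:[R,S^1]\to[K,S^1]$ is onto, because $\Phi^*\psi^*=h^*$. If $\theta\circ\Phi$ is null-homotopic, then it has a real lift. This lift descends to $R$ by $(*)$, so $\theta$ is null-homotopic. Thus $\Phi^*$ is also injective, and $\psi^*:[G,S^1]\to[R,S^1]$ is an isomorphism.

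### 3.2 Further guarantees

We now turn to the two remarks that follow the theorem in [9]. Nothing here is needed for Theorem 3.1. We keep the notation $f$ and $g$, regard $f$ also as a function on $R$, and use rational coefficients.

The *support* of a class in $H_1$ of a graph is the union of the arcs on which it has a nonzero coefficient. The class is a combination of simple loops in its support. Every cycle representing the class covers the support, since a cycle that misses an interior point of an arc has coefficient zero on that arc. The *range* of a nonzero class is the interval between the minimum and the maximum of the function ($f$ on $R$, or $g$ on $G$) over its support. Its *height* is the length of this interval.

**Proposition 3.2** *Under the hypotheses of Theorem 3.1, let $c\in H_1(R)$ be nonzero. Then corresponding endpoints of the ranges of $c$ and $\psi_*c$ differ by at most $3\varepsilon/2$.*

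*Proof.* Let $\gamma$ be a simple loop in either graph, with range $I$. It suffices to represent the corresponding class in the other graph by a curve whose values are within $3\varepsilon/2+\delta$ of $I$, for every small $\delta>0$.

Suppose first that $\gamma$ lies in $R$. Take a connected open neighborhood $U$ of $\gamma$ on which $f$ is within $\delta$ of $I$. The restriction $\Phi^{-1}(U)\to U$ is a quotient map with connected fibers. So the open set $\Phi^{-1}(U)$ is connected, and the proof of Lemma 2.1 applies to this restriction. Hence $\gamma$ is homotopic to $\Phi\circ\gamma'$ for a closed curve $\gamma'$ in $\Phi^{-1}(U)$. The curve $h\circ\gamma'$ represents $\psi_*[\gamma]$, and its values are within $\varepsilon+\delta$ of $I$.

Now suppose that $\gamma$ lies in $G$, and take $\delta$ with $2\varepsilon+\delta<l/2$. Since $h_*$ is onto, $h(K)$ contains $\gamma$. Cut $\gamma$ into pieces of length at most $\delta$ at points $h(x_0),\dots,h(x_n)$, where $x_n=x_0$. Join each $x_i$ to $x_{i+1}$ by a shortest path, which has length at most $\varepsilon+\delta$ by (1). These paths form a closed curve $\gamma'$.

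The $i$-th piece of $\gamma$ and the image of the $i$-th path both stay within $2\varepsilon+\delta<l/2$ of $h(x_i)$. By Step 1 with base point $h(x_i)$, every arc has a point at distance at least $l/2$ from $h(x_i)$. So the closed curve formed by the piece and the image covers no arc, and its class is zero. Summing over $i$ gives $[h\circ\gamma']=[\gamma]$, so $\Phi\circ\gamma'$ represents $\psi_*^{-1}[\gamma]$. Each point of $\gamma'$ is within $(\varepsilon+\delta)/2$ of some $x_i$, and $f(x_i)$ is within $\varepsilon$ of $I$. The bound follows because $f$ is 1-Lipschitz. ∎

The second remark of [9] says that loops of height greater than $2\varepsilon$ are preserved even when $\varepsilon\ge l/4$. Call a simple loop of $G$ *thin* if its height is at most $2\varepsilon$. The lost classes form a subspace, and a tall loop may be a sum of thin ones. We therefore read the remark as a statement about loops outside the span of the thin loops. The proof again deforms a map until $(*)$ applies, this time by a standard partition-of-unity argument.

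**Proposition 3.3** *Let $h:K\to G$ be a homotopy equivalence satisfying (1) for some $\varepsilon\ge0$. Then $\Phi_*h_*^{-1}:H_1(G)\to H_1(R)$ is onto, and its kernel lies in the span of the thin loops. In particular, it is an isomorphism if $G$ has no thin loop.*

*Proof.* Surjectivity follows from Lemma 2.1. Let $c\in H_1(G)$ lie outside the span of the thin loops. Choose an integral linear functional that vanishes on the thin loops but not on $c$. It is the winding number of a map $\theta:G\to\mathbb R/\mathbb Z$, obtained by collapsing a spanning tree and wrapping each remaining arc the prescribed number of times.

There are finitely many simple loops, so for some $\delta>0$ all those of height at most $2\varepsilon+\delta$ are thin. Take a finite partition of unity $\{\lambda_i\}$ on $f(K)$, with $\lambda_i$ supported in an open interval $J_i$ of length $\delta$. Every simple loop in the open set $V_i=g^{-1}(J_i+[-\varepsilon,\varepsilon])$ is thin. Thus $\theta$ has winding number zero on all closed curves in $V_i$, and it has a continuous lift $u_i:V_i\to\mathbb R$. Since $f(x)\in J_i$ implies $h(x)\in V_i$, the formula
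$$\hat\theta(x)=\theta(h(x))-\sum_i\lambda_i(f(x))\,u_i(h(x))\pmod 1$$
defines a continuous map on $K$, where terms of weight zero are omitted. Scaling the sum to zero gives a homotopy from $\hat\theta$ to $\theta\circ h$.

On a level set $f=s$, choose $j$ with $\lambda_j(s)>0$. There we have
$$\hat\theta=\sum_i\lambda_i(s)\,(u_j-u_i)\circ h\pmod 1 .$$
Each difference is continuous and integer-valued, so $\hat\theta$ is constant on contours. By $(*)$, it descends to a map $R\to\mathbb R/\mathbb Z$. The winding number of this map on $\Phi_*h_*^{-1}c$ equals that of $\theta$ on $c$, which is nonzero. Hence $\Phi_*h_*^{-1}c\ne0$. ∎

## References

[1] U. Bauer, X. Ge, and Y. Wang. Measuring distance between Reeb graphs. In *Proc. 30th Sympos. Comput. Geom.*, 2014. arXiv:1307.2839.

[2] H. B. Bjerkevik, N. Blaser, and L. M. Salbu. Reeb graphs of sample thickenings. arXiv:2512.08159, 2025.

[3] J. S. Calcut, R. E. Gompf, and J. D. McCarthy. On fundamental groups of quotient spaces. *Topology Appl.*, 159, 2012. arXiv:0904.4465.

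[4] F. Chazal, R. Huang, and J. Sun. Gromov–Hausdorff approximation of filamentary structures using Reeb-type graphs. *Discrete Comput. Geom.*, 53, 2015.

[5] F. Chazal and J. Sun. Gromov–Hausdorff approximation of metric spaces with linear structure. arXiv:1305.1172, 2013.

[6] V. de Silva, E. Munch, and A. Patel. Categorified Reeb graphs. *Discrete Comput. Geom.*, 55, 2016. arXiv:1501.04147.

[7] T. K. Dey, F. Mémoli, and Y. Wang. Topological analysis of nerves, Reeb spaces, mappers, and multiscale mappers. In *Proc. 33rd Sympos. Comput. Geom.*, 2017. arXiv:1703.07387.

[8] T. K. Dey and Y. Wang. Reeb graphs: Approximation and persistence. In *Proc. 27th Sympos. Comput. Geom.*, pages 226–235, 2011.

[9] X. Ge, I. Safa, M. Belkin, and Y. Wang. Data skeletonization via Reeb graphs. In *Advances in Neural Information Processing Systems 24*, pages 837–845, 2011.

[10] I. Gelbukh. Approximation of metric spaces by Reeb graphs: Cycle rank of a Reeb graph, the co-rank of the fundamental group, and large components of level sets on Riemannian manifolds. arXiv:1903.00777, 2019.

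[11] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[12] W. Marzantowicz and Ł. P. Michalak. Relations between Reeb graphs, systems of hypersurfaces and epimorphisms onto free groups. arXiv:2002.02388, 2020.
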